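# Two Proximal Updates Are Better Than One: Nearly Tight Rates for RandProx on Lipschitz Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized proximal algorithms minimize an average of $n$ nonsmooth convex functions by calling a few of their proximity operators per iteration. We determine how fast RandProx-Minibatch decreases the objective when the functions are $G$-Lipschitz, a minimizer lies within distance $R$, the stepsize is constant, and the dual variables start at zero. With one proximal call per iteration, the algorithm is Point-SAGA. With the best stepsize and the best fixed convex combination of the iterates, we prove that its worst-case expected objective gap after $t$ iterations is
$$GR\,\min\big(n^{1/4}t^{-3/4},\ n^{3/4}t^{-1}\big),$$
up to powers of $\log t$, for large $n$ and $n\le t\le\exp(n^{1/10})$. With two calls per iteration, the gap is $\mathcal O(GR\sqrt n/t)$. Thus, doubling the cost of an iteration can improve the accuracy by a power of $n$. The main hard instance is a least-absolute-deviations problem on which the sampling noise restores almost all the energy that the algorithm dissipates.

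## 1 Introduction

Support-vector machines, robust regression and penalized feasibility problems all involve an average of many nonsmooth functions. Each function has a simple **proximity operator**, but their average does not. **Randomized proximal algorithms** activate a few functions at a time and store one dual variable per function. This **variance reduction** lets them converge with a constant stepsize.

RandProx (Condat & Richtárik, 2023) is a general framework for such methods. Its instance RandProx-Minibatch activates $k$ out of $n$ functions per iteration. For $k=1$, it is the Stochastic Decoupling Method (Mishchenko & Richtárik, 2019), and it is Point-SAGA (Defazio, 2016) when the problem has no other term. For smooth strongly convex functions, the known complexity bounds, counted in proximal calls, are best at $k=1$ (Condat & Richtárik, 2024).

Much less is known without smoothness and strong convexity. Theorem 11 of Condat & Richtárik (2023) gives a rate $\mathcal O(\Psi^0/t)$, where $\Psi^0$ is the initial Lyapunov function. It controls only the Bregman divergence of an additional smooth term, so it says nothing about a purely nonsmooth sum. Does the same rate hold for the **objective gap**? For Lipschitz functions this would give $\mathcal O(\sqrt n/t)$, the order of the oracle lower bound that Woodworth & Srebro (2016) proved for minimization over a ball.

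We show that the answer is yes for every $k\ge2$ and no for $k=1$. For $k=1$, we find the worst-case rate up to logarithmic factors, when $n$ is large and $n\le t\le\exp(n^{1/10})$. The lower bound covers every constant stepsize and every fixed convex combination of the iterates, including the last iterate. Related work is discussed after the theorems.

## 2 Problem formulation

Let $\mathcal X$ be a finite-dimensional real Hilbert space and $n\ge2$. We consider the problem
$$\text{Find } x^\star\in\arg\min_{x\in\mathcal X}\ F(x):=\frac1n\sum_{i=1}^n h_i(x),\tag{1}$$
where every $h_i:\mathcal X\to\mathbb R$ is convex and $G$-Lipschitz. We suppose that a solution $x^\star$ exists with $\|x^0-x^\star\|\le R$, where $x^0$ is the initial point, and we write $F^\star:=F(x^\star)$.

There are subgradients $u_i^\star\in\partial h_i(x^\star)$ with $\sum_iu_i^\star=0$. The functions
$$D_i(x):=h_i(x)-h_i(x^\star)-\langle u_i^\star,x-x^\star\rangle$$
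are convex, nonnegative and $2G$-Lipschitz, and their average is $F-F^\star$.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 3 The algorithm: RandProx-Minibatch

### 3.1 Description of the algorithm

We apply RandProx-Minibatch to the functions $h_i/n$, with no other term, and multiply its dual variables by $n$. The Moreau identity gives the following form.

> **Algorithm 1** (RandProx-Minibatch; Point-SAGA if $k=1$)
>
> **input:** $x^0\in\mathcal X$; $u_1^0=\dots=u_n^0=0$; $\gamma>0$; $k\in\{1,\dots,n\}$
>
> **for** $s=0,1,\dots$
> 1. $v^s:=\frac1n\sum_iu_i^s$ and $\hat x^s:=x^s-\gamma v^s$
> 2. draw a uniform subset $\Omega^s\subset\{1,\dots,n\}$ of size $k$, independently of the past
> 3. for $i\in\Omega^s$: $\ y_i^s:=\mathrm{prox}_{\gamma h_i}(\hat x^s+\gamma u_i^s)$ and $u_i^{s+1}:=u_i^s+\frac1\gamma(\hat x^s-y_i^s)$
> 4. for $i\notin\Omega^s$: $\ u_i^{s+1}:=u_i^s$
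> 5. $x^{s+1}:=\frac1k\sum_{i\in\Omega^s}y_i^s$

In the analysis, $y_i^s$ is defined by the same formula for all $i$, and $\mathbb E_s$ is the expectation conditional on $\Omega^0,\dots,\Omega^{s-1}$.

After $t$ iterations, the output is
$$x_w:=\sum_{s=0}^t(w_sx^s+\hat w_s\hat x^s).$$
The weights are nonnegative, deterministic, and sum to one. They may depend on $n,t,\gamma,G,R$. The uniform average is $x^t_{\rm av}:=\frac1t\sum_{s<t}x^s$.

### 3.2 The role of the minibatch size

The Lyapunov function of RandProx-Minibatch is
$$\Psi^s:=\frac1\gamma\|x^s-x^\star\|^2+\frac\gamma k\sum_i\|u_i^s-u_i^\star\|^2,\qquad \Psi^0\le\frac{R^2}\gamma+\frac nk\gamma G^2.$$
Let $\bar y^s:=\frac1n\sum_iy_i^s$ and $D^s:=\frac1n\sum_iD_i(y_i^s)$. Lemma 1 in the Appendix shows that
$$\mathbb E_s\Psi^{s+1}\le\Psi^s-2D^s-\gamma\|v^s\|^2-\frac{1-\zeta}{\gamma n}\sum_i\|y_i^s-\bar y^s\|^2,\qquad\zeta:=\frac{n-k}{k(n-1)}.\tag{2}$$
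Here $\zeta$ is the offset in the variance condition of RandProx.

A small $D^s$ means that each $y_i^s$ is good for its own function. To obtain one point that is good for $F$, the $y_i^s$ must also agree, at least on average over time. For $k\ge2$ we have $\zeta\le\frac12$, so the last term of (2) penalizes disagreement. For $k=1$ we have $\zeta=1$, and this term vanishes.

## 4 Convergence analysis

All proofs of theorems are in the Appendix. The results are summarized in Table 1.

**Table 1.** Worst-case expected objective gap, divided by $GR$. The first two rows are tight up to powers of $\log t$, for large $n$ and $n\le t\le\exp(n^{1/10})$. The last row is an upper bound for all $t\ge1$.

| Minibatch size | Stepsize | Gap | Theorem |
|---|---|---|---|
| $k=1$ | $R/(G\sqrt n)$ | $\min(t^{-1/2},\ n/t)$ | 1, 2 |
| $k=1$ | best | $\min(n^{1/4}t^{-3/4},\ n^{3/4}/t)$ | 1, 2 |
| $k\ge2$ | $(R/G)\sqrt{k/n}$ | $\sqrt{n/k}\,/\,t$ | 3 |

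### 4.1 The case $k=1$

Let $\mathcal E(\gamma,w)$ be the supremum of $\mathbb E[F(x_w)-F^\star]$ for Algorithm 1 with $k=1$, over all instances of (1) with given $n,G,R$. Define
$$\vartheta:=\min\left(\sqrt{\frac nt},\ \frac{n^{3/2}}t\right).$$
Our main result is the following lower bound.

**Theorem 1.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $n\le t\le\exp(n^{1/10})$, every $\gamma>0$ and all weights $w$,*
$$\mathcal E(\gamma,w)\gtrsim\min\left(GR,\frac{R^2}{\gamma t}\right)+\min\left(\gamma G^2,\frac{GR}{\sqrt n}\right)\frac{\vartheta}{\log^{10}t}.$$
*The second term is obtained on an instance that does not depend on $w$. It has dimension less than $n$, and each $h_i$ is either zero or $G|\langle a_i,\cdot\rangle|$ for a unit vector $a_i$.*

For $R/(Gt)\le\gamma\le R/(G\sqrt n)$, uniform averaging matches this bound up to logarithmic factors:

**Theorem 2.** *In Algorithm 1, suppose that $k=1$. For every $\gamma>0$ and $t\ge n\ge2$,*
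$$\mathbb E[F(x^t_{\rm av})-F^\star]\lesssim\frac{R^2}{\gamma t}+\gamma G^2\min\left(\sqrt{\frac nt},\ \frac{n^{3/2}\sqrt{\log t}}t\right).$$

**Corollary 1.** *In the conditions of Theorem 1, let $\varepsilon:=GR\min(n^{1/4}t^{-3/4},n^{3/4}t^{-1})$. Then*
$$\frac{\varepsilon}{\log^{10}t}\lesssim\inf_{\gamma,w}\mathcal E(\gamma,w)\lesssim\varepsilon\sqrt{\log t}.$$

Indeed, $\varepsilon=GR\sqrt{\vartheta/t}$, and $\gamma_\star:=R/(G\sqrt{t\vartheta})$ is at most $R/(G\sqrt n)$. Theorem 2 with $\gamma=\gamma_\star$ gives the upper bound. The lower bound follows from the first term of Theorem 1 if $\gamma\le\gamma_\star$, and from the second term otherwise.

**Remark 1** (the usual stepsize). The value $\gamma=R/(G\sqrt n)$ minimizes the bound on $\Psi^0$. A stepsize of this form is used by Defazio (2016) to bound the distance to the solution in the nonsmooth strongly convex case. With it, the worst-case gap here is $GR\min(t^{-1/2},n/t)$, up to logarithmic factors. So, during its first $n$ passes over the functions, Point-SAGA has essentially the rate of the stochastic subgradient method. At $t=n^2$, the gap exceeds $(R^2/\gamma+n\gamma G^2)/t$ by a factor of order at least $\sqrt n/\log^{10}n$.

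Point-SAGA is a particular case of the stochastic PDHG algorithm of Chambolle et al. (2018), as observed by Mishchenko & Richtárik (2019). Alacaoglu et al. (2022) proved an $\mathcal O(1/t)$ objective rate for that algorithm under a *strict* stepsize inequality. Point-SAGA lies on the boundary of this condition, which is the choice recommended in Remark 1 of Condat & Richtárik (2023). Condat et al. (2025) give upper bounds for an extension to arbitrary sampling, and Song et al. (2021) study a different variance-reduced method for nonsmooth sums. To our knowledge, neither the polynomial suboptimality of Point-SAGA nor the exponents in Corollary 1 were known.

Theorem 1 does not cover varying stepsizes or weights chosen from the observed trajectory. Its logarithmic factor has not been optimized, so the separation it gives is asymptotic.

### 4.2 The case $k\ge2$

**Theorem 3.** *In Algorithm 1, suppose that $2\le k\le n$. For every $\gamma>0$ and $t\ge1$,*
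$$\mathbb E[F(x^t_{\rm av})-F^\star]\lesssim\frac1t\left(\frac{R^2}\gamma+\frac nk\gamma G^2\right).$$

With $k=2$ and $\gamma=R/(G\sqrt n)$, the gap is $\mathcal O(GR\sqrt n/t)$. In the range of Theorem 1 and for an equal number of proximal calls, this improves on the best-tuned Point-SAGA by a factor $\min(t/n,n)^{1/4}$, up to logarithmic factors.

## References

- A. Alacaoglu, O. Fercoq, V. Cevher. On the convergence of stochastic primal-dual hybrid gradient. *SIAM J. Optim.*, 2022. arXiv:1911.00799.
- A. Chambolle, M. J. Ehrhardt, P. Richtárik, C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM J. Optim.*, 2018.
- L. Condat, P. Richtárik. RandProx: Primal–dual optimization algorithms with randomized proximal updates. *ICLR*, 2023.
- L. Condat, P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. arXiv:2405.19951, 2024.
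- L. Condat, E. Gasanov, P. Richtárik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.
- D. Cortild, C. Cartis, J. Peypouquet. Stochastic Krasnoselskii–Mann iterations: Convergence without uniformly bounded variance. arXiv:2604.22581, 2026.
- A. Defazio. A simple practical accelerated method for finite sums. *NIPS*, 2016.
- D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.
- K. Mishchenko, P. Richtárik. A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions. arXiv:1905.11535, 2019.
- S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 2013.
- C. Song, S. J. Wright, J. Diakonikolas. Variance reduction via primal-dual accelerated dual averaging for nonsmooth convex finite-sums. *ICML*, 2021.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

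# Appendix

## A Proof of Theorem 1

It suffices to prove each term of the bound separately.

For the first term, take $\mathcal X=\mathbb R$, $x^0=R$, and $h_i=G'|\cdot|$ with $G':=\min(G,R/(8\gamma t))$. All dual variables are bounded by $G'$, so $|x^{s+1}-x^s|\le3\gamma G'$ and $|\hat x^s-x^s|\le\gamma G'$. Hence $x_w\ge R/2$, and the gap is at least $G'R/2$.

For the second term, we use nearly parallel unit vectors $a_i$. Orthogonally to their common direction, the algorithm is a family of slow oscillators driven by the sampling noise. We spread their frequencies so that no single dual variable becomes large. The iteration then remains linear and loses almost no energy.

### A.1 Notation

Let $L:=\log t$, so that $L^{10}\le n\le t$, and set
$$M:=L^2,\qquad\delta:=L^{-5}\min(1,n/\sqrt t),\qquad\epsilon_j:=e^{-\delta^2j/(2n)}.$$
The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in the admissible $t$. An event is *likely* if its probability is $1-\mathcal O(t^{-10})$.

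Let $S$ be a sum of real martingale differences bounded by $b$, and let $V$ be the sum of their conditional variances. The inequality of Freedman (1975) gives
$$\mathbb P(|S|\ge a,\ V\le V_0)\le2\exp\big(-a^2/(2V_0+2ab)\big).$$
Thus, outside an event of probability $\mathcal O(t^{-20})$,
$$V\le V_0\quad\Longrightarrow\quad|S|\lesssim\sqrt{V_0L}+bL.\tag{3}$$
This extends to complex sums by taking real and imaginary parts. We use it for $\mathcal O(t^3)$ sums, with a union bound.

For $\sigma\in[\delta,2\delta]$, define $\nu=\nu(\sigma)\in\mathbb C$ by
$$|\nu|=1,\qquad2\operatorname{Re}\nu=\sigma(1+1/n),\qquad\operatorname{Im}\nu>0,$$
and set
$$z:=1-\frac{\sigma\nu}n,\qquad\alpha_1:=\frac\sigma{\delta\operatorname{Im}\nu},\qquad\alpha_2:=-\frac1{\nu\operatorname{Im}\nu}.$$
We have $\nu=\mathrm i+\mathcal O(\delta)$ and $|z|^2=1-\sigma^2/n$, so $|z|^j\le\epsilon_j$. The derivatives in $\sigma$ satisfy $|z'|\ge1/(2n)$ and $|z''|\lesssim1/n$.

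### A.2 The instance

Let $m$ be the power of two with $n/2\le m<n$. Let $H_0,\dots,H_{m-1}$ be the orthonormal Walsh–Hadamard basis of $\mathbb R^m$. All its entries are $\pm m^{-1/2}$, and $H_0$ is constant.

Given $\sigma_1,\dots,\sigma_{m-1}\in[\delta,2\delta]$ and a choice of signs, define
$$\sigma_0:=\Big(m-\sum_{l\ge1}\sigma_l^2\Big)^{1/2},\qquad A:=\sum_{l\ge0}\sigma_lH_lH_l^\top,\qquad x^0:=\sum_{l\ge0}c_lH_l,\quad c_l:=\pm\frac\delta{\sigma_l}.$$
The diagonal entries of $A^2$ equal $1$, so the rows $a_i$ of $A$ are unit vectors. Also $\|x^0\|^2\le m$.

For a function $\phi$ on $[\delta,2\delta]$, write $[\phi]:=\sum_{l\ge1}\phi(\sigma_l)H_lH_l^\top$. In particular, $\Pi:=[1]$ subtracts from a vector the mean of its coordinates.

**Claim.** *The $\sigma_l$ and the signs can be chosen so that, for $0\le j\le2t$ and all indices $a,b$,*
$$\big|[\alpha z^j]_{ab}\big|\lesssim\epsilon_j\left(\sqrt{\frac Ln}+\frac{\mathbf 1_{a=b}}{1+\delta j/n}\right),\qquad\alpha\in\{\alpha_1\nu^2,\alpha_2\nu^2,\nu^4\},\tag{4}$$
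$$\big\|[\alpha\nu z^j]x^0\big\|_\infty\lesssim\sqrt L,\qquad\alpha\in\{\alpha_1,\alpha_2\},\tag{5}$$
$$\sum_{l\ge1}\big(1+\operatorname{Re}z(\sigma_l)^j\big)\gtrsim n.\tag{6}$$

*Proof.* Draw $\sigma_1,\dots,\sigma_{m-1}$ and the signs independently and uniformly. Each $\alpha$ in (4) satisfies $|\alpha|+\delta|\alpha'|\lesssim1$, as does $\alpha=1$. Hence $|\alpha/z'|\lesssim n$ and $|(\alpha/z')'|\lesssim n/\delta$. Integrating by parts in
$$\mathbb E[\alpha z^j]=\frac1{\delta(j+1)}\int_\delta^{2\delta}\frac\alpha{z'}\,(z^{j+1})'\,d\sigma,$$
and using also $|z|^j\le\epsilon_j$, we get $|\mathbb E[\alpha z^j]|\lesssim\epsilon_j/(1+\delta j/n)$.

The entry in (4) has mean $\mathbb E[\alpha z^j]\,\Pi_{ab}$ and is a sum of independent terms of size $\mathcal O(\epsilon_j/m)$. So (4) is likely, by (3). Applying (3) to the signs shows that (5) is likely.

For (6), there is an absolute constant $C_0$ such that $|\mathbb Ez^j|\le\frac12$ when $j\ge C_0n/\delta$. For smaller $j$, we have $z^j=e^{-\mathrm ij\sigma/n}+\mathcal O(\delta)$, so
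$$\operatorname{Re}\mathbb Ez^j=\int_1^2\cos(\theta y)\,dy+\mathcal O(\delta),\qquad\theta=j\delta/n\in[0,C_0].$$
The integral is continuous in $\theta$ and greater than $-1$. Thus $1+\operatorname{Re}\mathbb Ez^j\gtrsim1$ for all $j$. By (3), the sum in (6) is likely within $o(n)$ of its mean. $\square$

Fix such a choice. For now take $\gamma=1$ and any $B\ge2M$, and let
$$h_i:=B|\langle a_i,\cdot\rangle|\quad(i\le m),\qquad h_i:=0\quad(i>m).$$
Then $x^\star=0$. The dual variables are $u_i=\eta_ia_i$ for $i\le m$, with $\eta\in\mathbb R^m$, and $u_i=0$ for $i>m$.

Let $i_s$ be the index drawn at step $s$, let $q^s:=A\hat x^s$, and let $(e_i)$ be the standard basis. As long as $\|\eta^s+q^s\|_\infty\le B$, the proximal step for $i_s\le m$ lands on the hyperplane $a_{i_s}^\perp$. The algorithm then reads
$$\eta^{s+1}=\eta^s+d^s,\qquad x^{s+1}=\hat x^s-Ad^s,\qquad\hat x^{s+1}=x^{s+1}-\tfrac1nA\eta^{s+1},\tag{7}$$
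with $d^s=\mathbf 1_{i_s\le m}\,q^s_{i_s}e_{i_s}$.

### A.3 The iteration remains linear

Let $J:=\lceil20L\rceil$. Let $T$ be the first time $s$ at which one of the following conditions fails:

1. $\|\Pi q^s\|_\infty\le M\delta$ and $\|\Pi\eta^s\|_\infty\le M$;
2. $\Psi^s=\|x^s\|^2+\|\eta^s\|^2\le2n$;
3. the list $i_0,\dots,i_{s-1}$ has no $J$ consecutive entries larger than $m$.

We study the process (7) with its noise switched off from time $T$:
$$d^s:=\frac{q^s}n+\xi^s,\qquad\xi^s:=\mathbf 1_{s<T}\Big(\mathbf 1_{i_s\le m}\,q^s_{i_s}e_{i_s}-\frac{q^s}n\Big).$$
Note that $\mathbb E_s\xi^s=0$. We show that $T>t$ is likely. Condition 3 fails by time $t$ with probability at most $t2^{-J}\le t^{-10}$.

**The common direction.** Let $s<T$ and $\lambda:=\sigma_0^2\in[(1-4\delta^2)m,m]$. Let $\mu^s,\bar q^s,\bar\eta^s$ be the means of the coordinates of $Ax^s,q^s,\eta^s$, and let $P_s:=\max_{j\le s}|\mu^j|$.

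By (7), the sequence $\pi^s:=\mu^s+\lambda\bar\eta^s$ satisfies
$$\pi^{s+1}=(1-\tfrac1n)\pi^s+\tfrac1n\mu^s,\qquad\pi^0=\mu^0=\pm\delta/\sqrt m.$$
Hence $|\lambda\bar\eta^s|\le2P_s$ and $|\bar q^s-\mu^s|=|\lambda\bar\eta^s|/n\le2P_s/n$.

Define $g_s:=(\Pi q^s)_{i_s}$ if $s<T$ and $i_s\le m$, and $g_s:=0$ otherwise, including for $s<0$. For $s<T$,
$$\mu^{s+1}=\begin{cases}(1-\lambda/m)\,\bar q^s-(\lambda/m)\,g_s&\text{if }i_s\le m,\\ \bar q^s&\text{otherwise.}\end{cases}$$
Go back to the last index at most $m$, or to time $0$ if there is none. By condition 3,
$$|\mu^s|\le\delta+\max_{s-J\le j<s}|g_j|+\mathcal O(\delta^2+J/n)\,P_s.$$
Since $|g_j|\le M\delta$ and $\delta^2+J/n=o(1/M)$, this gives $P_s\le2M\delta$. Therefore, for $s<T$,
$$|\bar q^s|\le2\delta+\max_{s-J\le j<s}|g_j|,\qquad\|q^s\|_\infty\le3M\delta,\qquad|\bar\eta^s|\lesssim M\delta/n.\tag{8}$$
In particular $\|\eta^s+q^s\|_\infty\le2M$, so the process agrees with the algorithm up to time $T$. With condition 2 and $v^s=A\eta^s/n$, we also obtain
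$$\|v^s\|^2\le\frac{4\delta^2\|\eta^s\|^2+\lambda m(\bar\eta^s)^2}{n^2}\lesssim\frac{\delta^2}n,\qquad\|\Pi q^s\|^2\le4\delta^2\|\hat x^s\|^2\lesssim n\delta^2.\tag{9}$$

**Time averages.** We have $g_j^2\le1$, and $\mathbb E_jg_j^2\lesssim\delta^2$ by (9). Moreover, $\sum_j\epsilon_j^2\lesssim n/\delta^2$. By (3), it is likely that $\sum_{j<s}\epsilon_{s-1-j}^2g_j^2\lesssim n$ for all $s\le t$.

Now use $\|q^j\|^2=\|\Pi q^j\|^2+m(\bar q^j)^2$, and bound the squared maximum in (8) by a sum of $J$ squares. The weights $\epsilon_j^2$ change by a factor at most $2$ over $J$ steps. So it is likely that
$$\sum_{j<\min(s,T)}\epsilon_{s-1-j}^2\|q^j\|^2\lesssim Ln^2\qquad\text{for all }s\le t.\tag{10}$$

**Condition 1.** Define the complex amplitude $Z^s:=\Pi\eta^s+[\nu]\hat x^s$. In the coordinate along $H_l$, for $l\ge1$ and $\sigma=\sigma_l$, the recursion (7) is
$$\eta^+=\eta+d,\qquad\hat x^+=\hat x-\sigma\eta/n-(\nu+\nu^{-1})d,\qquad d=\sigma\hat x/n+\xi.$$
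Thus $Z^+=zZ-\nu^2\xi$, and
$$Z^s=[\nu z^s]x^0-\sum_{j<s}[\nu^2z^{s-1-j}]\xi^j.\tag{11}$$
The original variables are recovered as $\Pi q^s=\delta\operatorname{Im}([\alpha_1]Z^s)$ and $\Pi\eta^s=\operatorname{Im}([\alpha_2]Z^s)$.

Fix $s\le t$, $\alpha\in\{\alpha_1,\alpha_2\}$, and a coordinate of $[\alpha]Z^s$. Its deterministic part is $\mathcal O(\sqrt L)$ by (5). By (4) and (8), its martingale increments are $\mathcal O(M\delta)$, and their conditional variances sum to
$$V\lesssim\sum_{j<\min(s,T)}\left(\frac{M^2\delta^2}{n\big(1+\delta(s-1-j)/n\big)^2}+\frac L{n^2}\,\epsilon_{s-1-j}^2\|q^j\|^2\right).$$
On the event (10), $V\lesssim M^2\delta+L^2\lesssim L^2$. By (3), it is likely that all these coordinates are $\mathcal O(L^{3/2})=o(M)$. Condition 1 then holds for all $s\le t$.

**Condition 2.** Since $\|a_i\|=1$, expanding (7) gives, for $s<T$,
$$\Psi^{s+1}-\Psi^s=2\langle\eta^s,\xi^s\rangle-\|v^s\|^2.\tag{12}$$
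The martingale increments are $\mathcal O(M^2\delta)$. By (3) and (9), it is likely that
$$|\Psi^s-\Psi^0|\lesssim M^2\delta\sqrt{tL}+t\delta^2/n=o(n)\qquad\text{for all }s\le\min(t,T).\tag{13}$$
As $\Psi^0<n$, condition 2 holds at these times. We conclude that $T>t$ is likely.

We also have $\Psi^s\le3n$ for all $s$ and all outcomes. Up to time $T$, this follows from condition 2 and (12). Afterwards, each step is the conditional mean of a random step satisfying (12), so $\Psi^s$ does not increase, by Jensen's inequality.

### A.4 The residual stays large

We show that
$$b_s:=\mathbb E\big[\mathbf 1_{s<T}\|q^s\|^2\big]\gtrsim n\delta^2\qquad\text{for all }s\le t.\tag{14}$$
Consider $(Z^s)^\top Z^s$, with no complex conjugation. By (11) and the orthogonality of martingale differences,
$$\mathbb E\big[(Z^s)^\top Z^s\big]=\sum_{l\ge1}c_l^2\,\nu(\sigma_l)^2z(\sigma_l)^{2s}+\sum_{j<s}\mathbb E\big[(\xi^j)^\top[\nu^4z^{2(s-1-j)}]\xi^j\big].$$
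For a deterministic matrix $N$ and $j<T$,
$$\mathbb E_j\big[(\xi^j)^\top N\xi^j\big]=\frac1n\sum_aN_{aa}(q^j_a)^2-\frac1{n^2}(q^j)^\top Nq^j.$$
By (4), (8) and $\|[\nu^4z^j]\|\le\epsilon_j$, the noise contribution is at most a constant times
$$M^2\delta^2\sum_{j\ge0}\epsilon_j\left(\sqrt{\frac Ln}+\frac1{1+\delta j/n}\right)\lesssim nM^2\left(\sqrt{\frac Ln}+\delta\log\frac1\delta\right)=o(n).$$
Taking real parts and using $\nu=\mathrm i+\mathcal O(\delta)$ yields
$$\mathbb E\big[\|\Pi\hat x^s\|^2-\|\Pi\eta^s\|^2\big]=\sum_{l\ge1}c_l^2\operatorname{Re}z(\sigma_l)^{2s}+o(n).$$
On the other hand, (8), (9) and (13) give
$$\mathbb E\big[\|\Pi\hat x^s\|^2+\|\Pi\eta^s\|^2\big]=\sum_{l\ge1}c_l^2+o(n),$$
where unlikely events are negligible because $\Psi^s\le3n$.

Add the two identities. Since $c_l^2\ge\frac14$ for $l\ge1$, (6) gives $\mathbb E\|\Pi\hat x^s\|^2\gtrsim n$. The event $T\le s$ contributes $o(n)$ to this expectation, and $\|q^s\|\ge\delta\|\Pi\hat x^s\|$. This proves (14).

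### A.5 No averaging removes the residual

In the spirit of the Cramér–Rao inequality, we construct one test vector that has the same correlation with every iterate. Index $n$ corresponds to a zero function. Define
$$\chi^j:=\mathbf 1_{j<T}\big(\mathbf 1_{i_j\le m}\,q^j_{i_j}e_{i_j}-\mathbf 1_{i_j=n}\,q^j\big),\qquad\Gamma:=\frac{q^0}{m\delta^2}-\sum_{j<t}\frac{\chi^j}{b_j}.$$
Then $\mathbb E_j\chi^j=0$, and
$$\mathbb E_j\big[\xi^j(\chi^j)^\top\big]=\frac{\mathbf 1_{j<T}}n\operatorname{diag}\big((q_a^j)^2\big).\tag{15}$$

Let $Y^s$ denote either the sequence $Ax^s$ or the sequence $A\hat x^s$. For each $l\ge0$, run (7) without noise in the coordinate along $H_l$, starting from $(\sigma_lx,\eta)=(1,0)$. Let $\psi_l(s)$ be the resulting coordinate of $Y^s$, so that $\psi_l(0)=1$.

The first step changes $(\sigma_lx,\eta)$ by $\frac1n(-\sigma_l^2,1)$, whereas a unit of noise changes it by $(-\sigma_l^2,1)$. By linearity, with $\Phi_s:=\sum_{l\ge0}\psi_l(s)H_lH_l^\top$,
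$$Y^s=\Phi_sq^0+n\sum_{j<s}(\Phi_{s-j}-\Phi_{s-j-1})\xi^j.$$
All diagonal entries of $\Phi_s$ equal $\varphi_s:=\frac1m\sum_l\psi_l(s)$. Also $\langle\Phi_sq^0,q^0\rangle=m\delta^2\varphi_s$, because $\langle H_l,q^0\rangle=\pm\delta$. Hence (15) gives, for $s\le t$,
$$\mathbb E\langle Y^s,\Gamma\rangle=\varphi_s-\sum_{j<s}(\varphi_{s-j}-\varphi_{s-j-1})=\varphi_0=1.$$
Consequently, $\mathbb E\langle Ax_w,\Gamma\rangle=1$ for all weights $w$.

By (8) and (14), the coordinates of $q^0/(m\delta^2)$ and of $\chi^j/b_j$ are $\mathcal O(M/(n\delta))$. Each coordinate of $\chi^j$ is nonzero with conditional probability at most $2/n$. By (3) and $t\ge n$, it is likely that
$$\|\Gamma\|_\infty\lesssim\frac{ML}{n\delta}\sqrt{\frac tn}.$$
For all outcomes, $\|\Gamma\|_\infty\lesssim t^2$ and $\|Ax_w\|_1\lesssim n^{3/2}$. So unlikely events contribute $o(1)$ to $\mathbb E\langle Ax_w,\Gamma\rangle$. On the remaining event we have $T>t$, and the process is the algorithm. Hölder's inequality therefore gives, for the algorithm,
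$$\frac1n\,\mathbb E\|Ax_w\|_1\gtrsim\frac\delta{ML}\sqrt{\frac nt}=\frac\vartheta{L^8}.\tag{16}$$

Finally, let $\gamma,G,R$ be arbitrary and set $\beta:=\min(\gamma G,R/\sqrt n)/(2M)$. Use the functions $G|\langle a_i,\cdot\rangle|$ for $i\le m$ and the initial point $\beta x^0$, whose norm is at most $R$. The primal iterates divided by $\beta$ are those studied above, with $B=\gamma G/\beta\ge2M$. By (16),
$$\mathbb E[F(x_w)-F^\star]\gtrsim\frac{G\beta\,\vartheta}{L^8}\gtrsim\min\left(\gamma G^2,\frac{GR}{\sqrt n}\right)\frac\vartheta{L^{10}}.\qquad\square$$

## B Three estimates for the upper bounds

The notation of Appendix A is no longer used. Replacing $h_i$ by $h_i(\gamma G\,\cdot)/(\gamma G^2)$, we may assume that $\gamma=G=1$. The radius becomes $\rho:=R/(\gamma G)$, and objective gaps are divided by $\gamma G^2$. Let
$$\Lambda:=\rho^2+n/k\ \ge\ \max(1,\Psi^0).$$

For $a,b\in\mathcal X^n$, write $\bar a:=\frac1n\sum_ia_i$, $\langle a,b\rangle_n:=\frac1n\sum_i\langle a_i,b_i\rangle$ and $|a|^2:=\langle a,a\rangle_n$. We identify elements of $\mathcal X$ with constant tuples. Define
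$$r_i^s:=\hat x^s-y_i^s,\qquad\hat u_i^s:=u_i^s+r_i^s\in\partial h_i(y_i^s),\qquad Q_t:=\sum_{s<t}\mathbb E|r^s|^2.$$
We always have $\|u_i^s\|\le1$ and $\|r_i^s\|\le2$, so $Q_t\le4t$.

Let $X\in\mathcal X$ and $U,Y,\hat U\in\mathcal X^n$ satisfy $Y+\hat U=X+U-\bar U$. Taking squared norms gives
$$|Y|^2+|\hat U|^2=\|X\|^2+|U|^2-\|\bar U\|^2-2\langle Y,\hat U\rangle_n.\tag{17}$$

The first lemma is the Lyapunov argument of Condat & Richtárik (2023, 2024), with the negative terms retained.

**Lemma 1.** *Inequality (2) holds. Consequently, $\mathbb E\|x^s-x^\star\|^2\le\Lambda$ and*
$$\sum_{s\ge0}\mathbb E\big[2D^s+\|v^s\|^2+(1-\zeta)|r^s-\bar r^s|^2\big]\le\Lambda.$$

*Proof.* Take $X=x^s-x^\star$, $U=u^s-u^\star$, $Y=y^s-x^\star$ and $\hat U=\hat u^s-u^\star$. The mean of $k$ entries of $Y$ sampled without replacement has variance $\zeta|Y-\bar Y|^2$. Thus
$$\mathbb E_s\|x^{s+1}-x^\star\|^2=|Y|^2-(1-\zeta)|r^s-\bar r^s|^2,$$
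$$\tfrac nk\,\mathbb E_s|u^{s+1}-u^\star|^2=(\tfrac nk-1)|U|^2+|\hat U|^2.$$
Add these identities and use (17). Convexity gives $\langle Y,\hat U\rangle_n\ge D^s$, which proves (2). $\square$

**Lemma 2.** $\ \mathbb E[F(x^t_{\rm av})-F^\star]\lesssim\big(\Lambda+\sqrt{nQ_t/k}\,\big)/t$.

*Proof.* The $D_i$ are convex and $2$-Lipschitz, and $x^s-y_i^s=v^s+r_i^s$. Hence
$$t\big(F(x^t_{\rm av})-F^\star\big)\le\sum_{s<t}D^s+2\Big\|\sum_{s<t}v^s\Big\|+2\Big|\sum_{s<t}r^s\Big|.$$
The vector $x^s+\frac nkv^s$ changes by $-v^s$ at step $s$, so $\mathbb E\|\sum_{s<t}v^s\|\le2\sqrt\Lambda+n/k$. Next, $u^t-\frac kn\sum_{s<t}r^s$ is a martingale with mean squared norm at most $\frac knQ_t$. Thus $\mathbb E|\sum_{s<t}r^s|\le n/k+\sqrt{nQ_t/k}$. Lemma 1 bounds the remaining sum. $\square$

The third estimate concerns the augmented Lagrangian
$$\mathcal L(\hat x,u):=\frac1n\sum_i\min_y\Big(h_i(y)+\langle u_i,\hat x-y\rangle+\tfrac12\|\hat x-y\|^2\Big).$$
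The minima are attained at the points $y_i=\mathrm{prox}_{h_i}(\hat x+u_i)$. If all $\|u_i\|\le1$, then $F^\star-2\le\mathcal L(\hat x,u)\le F(\hat x)$.

**Lemma 3.** *Let $u^+=u+b$ and $\hat x^+=\hat x+a$, where $a=-(e+\bar u+\bar b)$ for some $e\in\mathcal X$. Then*
$$\mathcal L(\hat x^+,u^+)\le\mathcal L(\hat x,u)+\langle b,r\rangle_n+\langle\bar r-e,a\rangle-\tfrac12\|a\|^2.$$

*Proof.* Use the old minimizers $y_i$ in $\mathcal L(\hat x^+,u^+)$. The increase is at most $\langle b,r\rangle_n+\langle\bar u+\bar b+\bar r,a\rangle+\frac12\|a\|^2$. Substitute $\bar u+\bar b=-e-a$. $\square$

## C Proof of Theorem 2

Let $k=1$. It suffices to prove that
$$Q_t\lesssim\rho^2+n^2\log t.\tag{18}$$
The theorem then follows from Lemma 2, $Q_t\le4t$ and $\sqrt n\rho\le\Lambda$.

Let $N:=\lceil\Lambda\rceil$. If $t\le N$, (18) follows from $Q_t\le4t$, so suppose that $t>N$. We have $\Delta^s:=F(\hat x^s)-F^\star\le D^s+4$. By Lemma 1, there are deterministic times $S<N$ and $S'\in[t,2t]$ with
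$$\mathbb E\Delta^S\le5,\qquad\mathbb E\Delta^{S'}\le5.$$
Since $Q_S\le4N$, it remains to bound the residuals between $S$ and $S'$.

We compare the algorithm with its deterministic mean iteration, restarted at time $S$. Comparisons of this kind are used for stochastic fixed-point iterations, for instance by Cortild et al. (2026). Here the boundedness of the dual variables allows an additional summation by parts.

**The mean iteration.** For a state $z=(x,u)$, let
$$\mathcal Tz:=(\bar y,\ u+r/n),\qquad\|z\|_*^2:=\|x\|^2+n|u|^2.$$
Define the bilinear form
$$\mathcal V(a,b):=\langle a-\bar a,b-\bar b\rangle_n+(1-\tfrac1n)\langle a,b\rangle_n,$$
which satisfies $\frac12|a|^2\le\mathcal V(a,a)\le2|a|^2$. A random step from $z$ has mean $\mathcal Tz$ and variance $\mathcal V(r,r)$ in the norm $\|\cdot\|_*$.

Apply (17) to the differences between two states $z$ and $\tilde z$. By monotonicity of the subdifferentials, $\langle Y,\hat U\rangle_n\ge0$. Since $\mathcal Tz-\mathcal T\tilde z=(\bar Y,(1-\frac1n)U+\frac1n\hat U)$, expanding its norm gives
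$$\|\mathcal Tz-\mathcal T\tilde z\|_*^2\le\|z-\tilde z\|_*^2-\|v-\tilde v\|^2-\mathcal V(r-\tilde r,r-\tilde r).\tag{19}$$

Condition on the past up to time $S$. Set $\tilde z^S:=z^S$ and $\tilde z^{s+1}:=\mathcal T\tilde z^s$. This sequence also satisfies $\|\tilde u_i^s\|\le1$ and $\|\tilde r_i^s\|\le2$. Sums without limits below run over $S\le s\le S'$. Let
$$W:=\sum_{s=S}^{S'-1}|\tilde r^{s+1}-\tilde r^s|.$$
For any sequence with $|p^s|\le1$, summation by parts gives
$$\Big|\sum\langle p^{s+1}-p^s,\tilde r^s\rangle_n\Big|+\Big|\sum\mathcal V(p^{s+1}-p^s,\tilde r^s)\Big|\lesssim1+W.\tag{20}$$
With $p^s=\tilde u^s$, this yields $\sum|\tilde r^s|^2\lesssim n(1+W)$.

Let $a^s:=-\tilde v^s-(1+\frac1n)\bar{\tilde r}^s$ be the increment of $\hat x$ in the mean iteration. Lemma 3, with $b=\tilde r^s/n$ and $e=\bar{\tilde r}^s$, gives $\sum\|a^s\|^2\lesssim1+\Delta^S+W$. Therefore the squared step lengths
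$$V_s:=\|\tilde z^{s+1}-\tilde z^s\|_*^2=\|a^s+\bar{\tilde r}^s/n\|^2+|\tilde r^s|^2/n$$
satisfy $\sum V_s\lesssim1+\Delta^S+W$.

By (19), $|\tilde r^{s+1}-\tilde r^s|^2\le2(V_s-V_{s+1})$. Multiply by $s-S+1$, sum over $S\le s<S'$, and apply the Cauchy–Schwarz inequality:
$$W^2\lesssim(\log t)\sum V_s\lesssim(1+\Delta^S+W)\log t.$$
Solving for $W$ and using the definition of $a^s$, we get
$$1+W\lesssim(1+\Delta^S)\log t,\qquad\sum\|\tilde v^s\|^2\lesssim n(1+\Delta^S)\log t.\tag{21}$$

**The random iteration.** Adding the variance $\mathcal V(r^s,r^s)$ to (19) gives
$$\mathbb E_s\|z^{s+1}-\tilde z^{s+1}\|_*^2\le\|z^s-\tilde z^s\|_*^2-\|v^s-\tilde v^s\|^2+2\mathcal V(r^s,\tilde r^s).$$
With $p^s:=\mathbb E_Su^s$, we have $\mathbb E_Sr^s=n(p^{s+1}-p^s)$. Summing and using (20) gives $\sum\mathbb E_S\|v^s-\tilde v^s\|^2\lesssim n(1+W)$. By (21) and $\mathbb E\Delta^S\le5$,
$$\sum\mathbb E\|v^s\|^2\lesssim n\log t.\tag{22}$$

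**The residuals.** We finish with the ascent identity of dual coordinate ascent (Shalev-Shwartz & Zhang, 2013), applied with a moving center. We maintain affine functions $\ell_i^s$ with gradients $u_i^s$, starting from
$$\ell_i^S:=h_i(\hat x^S)+\langle u_i^S,\cdot-\hat x^S\rangle.$$
When $i$ is drawn at step $s$, we replace $\ell_i^s$ by $h_i(x^{s+1})+\langle u_i^{s+1},\cdot-x^{s+1}\rangle$, which is a minorant of $h_i$.

Let $\mathcal P^s:=\sum_{j=1}^n\ell_j^s(\hat x^s)+\frac12\|nv^s\|^2$. If $i$ is drawn at step $s$, then $x^{s+1}=\hat x^s-r_i^s$ and $nv^{s+1}=nv^s+r_i^s$. Hence
$$\mathcal P^{s+1}-\mathcal P^s=\tfrac12\|r_i^s\|^2-n\|v^{s+1}\|^2+(h_i-\ell_i^s)(x^{s+1}).\tag{23}$$

Let $T_i$ be the number of steps from time $S$ up to and including the first draw of $i$, so that $\mathbb ET_i=n$. Until that draw, $\ell_i^s-h_i\le2\|\cdot-\hat x^S\|$, and the points $\hat x^s,x^{s+1}$ stay within $3T_i$ of $\hat x^S$. So the last term of (23) is at least $-6T_i$ at the first draw of $i$, and it is nonnegative at later draws. For the same reason,
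$$\mathcal P^{S'}\le nF(\hat x^{S'})+\frac{n^2}2+6\sum_{i=1}^nT_i,$$
while $\mathcal P^S\ge nF^\star$. Summing (23) and using (22), we obtain
$$\sum_{s=S}^{S'-1}\mathbb E|r^s|^2\lesssim n\,\mathbb E\Delta^{S'}+n^2+n\sum\mathbb E\|v^s\|^2\lesssim n^2\log t.$$
This proves (18). $\square$

## D Proof of Theorem 3

Let $p:=k/n$. Apply Lemma 3 to a step of the algorithm, with $e=\frac1k\sum_{i\in\Omega^s}r_i^s$ and $b=u^{s+1}-u^s$. Then $a=-v^s-(1+p)e$, and $e$ has mean $\bar r^s$ and variance $\zeta|r^s-\bar r^s|^2$. Writing $\mathcal L^s:=\mathcal L(\hat x^s,u^s)$, we get
$$\begin{aligned}\mathbb E_s\mathcal L^{s+1}-\mathcal L^s&\le p|r^s|^2+(1+p)\zeta|r^s-\bar r^s|^2-\tfrac12\|v^s+(1+p)\bar r^s\|^2\\&\le3|r^s-\bar r^s|^2+4\|v^s\|^2-\tfrac14\|\bar r^s\|^2.\end{aligned}$$
For $k\ge2$ we have $1-\zeta\ge\frac12$, so Lemma 1 bounds the expected sum over $s$ of the first two terms by $\mathcal O(\Lambda)$. Moreover, $\mathcal L^0-\mathcal L^t\le\rho+2\lesssim\Lambda$. Therefore $\sum_{s<t}\mathbb E\|\bar r^s\|^2\lesssim\Lambda$, and so $Q_t\lesssim\Lambda$.

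Lemma 2 now gives $\mathbb E[F(x^t_{\rm av})-F^\star]\lesssim\Lambda/t$. Multiplying by $\gamma G^2$ undoes the normalization and completes the proof. $\square$
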